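# The Price of Fewer Auxiliary Variables than Actions: Sharp Rates for Confounded Off-policy Evaluation under Logistic Behaviour Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) with unobserved confounders is usually thought to need one auxiliary variable per action, or at least one per confounder. We determine the statistical cost of having fewer. In our model, $d$ binary actions follow a logistic behaviour policy whose log-odds are shifted linearly by $r<d$ exogenous auxiliary variables with a known law. The confounders have a bounded effect on the log-odds. They may have any dimension, persist in time, and act arbitrarily on bounded rewards and on transitions. For a fixed horizon and almost every slope matrix, the minimax error from $n$ trajectories is

$$\exp\{-(\log n)^{\gamma+o(1)}\},\qquad \gamma=\min\Big\{\frac rd,\ \Big(1+\frac1p\Big)\frac r{2d-r}\Big\}.$$

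Here $p$ is the tail index of the auxiliary variables ($p=2$ for Gaussian, $p=\infty$ for bounded). The upper bound holds for every target policy. The lower bound holds when the policy uses a joint action that the auxiliary variables cannot encourage in all coordinates at once. For $r=1$, this covers all but two joint actions. For such policies, no law of the auxiliary variables gives a polynomial rate, whereas $d$ auxiliary variables with full-rank slopes do.

## CCS Concepts

• **Computing methodologies → Causal reasoning and diagnostics**.

## Keywords

Off-policy Evaluation, Multiple Actions, Unobserved Confounder, Auxiliary Variable, Minimax Rate

## 1 Introduction

Off-policy evaluation estimates the reward of a *target policy* from trajectories collected under a *behaviour policy*. Consider a clinic that decides at each visit which of six drugs to prescribe. Unrecorded features of the patient affect both the prescriptions and the patient's later health. The records also contain one exogenous quantity, such as a randomised subsidy, that makes some drugs more likely and others less likely. How accurately can the clinic evaluate a new regimen, and how much would a second such quantity help?

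The work that motivates ours [1] argues that a single auxiliary variable can serve many actions. Following Miao et al. [16], it assumes that the action–confounder model is identified and that the auxiliary variable is complete for the confounder. In the Gaussian factor model used to justify these assumptions, one auxiliary variable handles one confounder. Little is gained if each drug has its own hidden reasons for being prescribed. Neither paper says how many trajectories are needed when the outcome model is unrestricted.

We answer this question for logistic behaviour policies with linear auxiliary effects, bounded confounding and a fixed horizon. Our contributions are as follows.

- **The minimax exponent.** We obtain the exponent $\gamma$ above for all $1\le r<d$, almost every slope matrix, and every policy that uses an *opposed* joint action (Section 3.2). Reaching error $\varepsilon$ takes $\exp\{(\log 1/\varepsilon)^{1/\gamma+o(1)}\}$ trajectories.
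- **The role of the classical order condition.** In the same setting, $r\ge d$ is not needed for consistency, but it is the threshold for polynomial rates. Heavier tails help until $p=d/(d-r)$. No law of the auxiliary variables improves on the exponent $r/d$.
- **An estimator.** A weighting estimator attains the exponent without knowing the slopes and without fitting a model of the confounder. It remains valid when the confounder persists and responds to past actions.

The main difficulty is the lower bound, which we prove by constructing a plurisubharmonic weight along an exponential curve or surface. Appendix A.5 obtains the same exponent for continuous actions with logistic noise.

## 2 Related Work

### 2.1 OPE with unobserved confounders

Policy values can be identified with proxies [2, 22] or instruments [25], under completeness conditions or restrictions on how the confounder acts. For multiple treatments, Wang and Blei [24] proposed exploiting the dependence among the treatments. D'Amour [7] showed that this dependence alone does not identify their effects. Miao et al. [16] added auxiliary variables, and [1] carried their approach to sequential decisions. Saha et al. [20] give finite-sample guarantees when the confounder is categorical. We restrict neither the dimension nor the support size of the confounder.

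### 2.2 Few instruments and convergence rates

Nonparametric methods normally use enough continuous instruments to match the treatments or the unobserved selection indices [15, 17]. Fewer can suffice when the outcome is monotone in a scalar disturbance and the first stage is invertible [12, 23]. We impose no such outcome structure. The usual minimax theory [3, 11] takes the degree of ill-posedness as an assumption. Here it is derived from the numbers of actions and auxiliary variables.

We borrow several ideas. Analyticity of the logit kernel is used for identification by Fox et al. [10]. Our weights are approximate treatment bridge functions [6], chosen to balance a latent variable as in [9]. The passage between moduli of continuity and linear estimators follows [8].

The closest analytic result we know is due to Coman and Poletsky [4]. For Diophantine $\alpha$, they show that a degree-$N$ polynomial of norm one on the bidisc can be as small as $\exp\{-\frac12N^2\log N+O(N^2)\}$ on $\{(e^z,e^{\alpha z}):|z|\le1\}$, and no smaller. Our functions are not polynomials of degree $N$. For badly approximable $\alpha$, the corresponding scale in our problem is $N^3$.

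## 3 Preliminaries

### 3.1 Data-Generating Process

At step $t=1,\dots,T$ there are a state $S_t$, an unobserved confounder $U_t$, auxiliary variables $Z_t\in\mathbb R^r$, actions $A_t\in\{0,1\}^d$ and a reward $R_t\in[0,1]$. States and confounders take values in standard Borel spaces. Fix $B>0$ and put $\Theta=[-B,B]^d$. With $\sigma(x)=1/(1+e^{-x})$, define

$$b_a(v)=\prod_{i=1}^d\sigma\big((2a_i-1)v_i\big).$$

**Assumption 1.** The pair $(S_1,U_1)$ has an arbitrary law. At each step, given all previously generated variables:

1. *Exogeneity:* $Z_t$ has law $Q$.
2. *Logistic behaviour:* $A_t=a$ with probability $b_a(\theta_t(S_t,U_t)+HZ_t)$. Here $H\in\mathbb R^{d\times r}$, and $\theta_t$ is any measurable map into $\Theta$.
3. *Exclusion:* $(R_t,S_{t+1},U_{t+1})$ is drawn from an arbitrary kernel that depends only on $(t,S_t,U_t,A_t)$.

The confounder may therefore store all past states, confounders, actions and rewards. The slopes $H$ are common to all states and confounders. We treat $B$ and $Q$ as known.

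### 3.2 Problem Formulation

We observe $n$ independent trajectories $(S_t,Z_t,A_t,R_t)_{t\le T}$. A target policy draws $A_t$ from $\pi_t(\cdot\mid S_t)$. Its value and the minimax error are

$$\eta^\pi=\frac1T\sum_{t=1}^T\mathbb E^\pi[R_t],\qquad \mathcal R_n=\inf_{\hat\eta}\ \sup\ \mathbb E|\hat\eta-\eta^\pi|.$$

The supremum runs over all processes satisfying Assumption 1 with the given $B,H,Q$.

Let $H_i$ be the $i$th row of $H$. Call a joint action $a$ **opposed** if

$$\sum_i\kappa_i(2a_i-1)H_i=0\quad\text{for some }\kappa\in(0,\infty)^d .$$

Suppose $r<d$ and all $r\times r$ minors of $H$ are nonzero. By the theorem of the alternative, $a$ is opposed exactly when no direction of $Z$ favours every coordinate of $a$. Only $2\sum_{j<r}\binom{d-1}{j}<2^d$ joint actions are not opposed [5]. We say that $\pi$ *uses* $a$ if $\pi_t(a\mid s)>0$ for some $t$ and $s$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the fixed parameters of the problem.

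### 3.3 Challenges of evaluating policy value

Take $T=1$ and a single state. Let $\nu$ be the law of $\theta_1(S_1,U_1)$ weighted by the mean reward of action $a$. The value of $a$ is $\nu(\Theta)$, while the data reveal

$$f_\nu(z):=\int_\Theta b_a(\theta+Hz)\,d\nu(\theta)=\mathbb E\big[R_1\mathbf 1\{A_1=a\}\mid Z_1=z\big].\tag{1}$$

The unknown is a measure in $d$ variables, and the observation is a function of $r$ variables. We must find how large $\nu(\Theta)$ can be for a signed measure with total variation $\|\nu\|\le1$ when $f_\nu$ is too small to detect.

## 4 Stable identification of policy value

### 4.1 The Auxiliary Variables Assumption

**Assumption 2.** The law $Q$ has a density $q$ with tail index $p\in(0,\infty]$, in the following sense.

- If $p<\infty$, then $e^{-C(1+|z|^p)}\le q(z)\le Ce^{-c|z|^p}$.
- If $p=\infty$, then $Q$ has bounded support and $q\ge c$ on $[-1,1]^r$.

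We also use two arithmetic properties of the slopes. For $r<d$, split $H$ into its first $r$ rows $H^{(1)}$ and its remaining rows $H^{(2)}$.

- $(\mathrm D_\tau)$: $|H^\top k|\ge c|k|^{-\tau}$ for all nonzero $k\in\mathbb Z^d$.
- $(\mathrm D'_\tau)$: $H^{(1)}$ is invertible, and for some $c_0>0$ the matrix $\alpha=H^{(2)}(H^{(1)})^{-1}$ satisfies $\operatorname{dist}(\alpha m,\mathbb Z^{d-r})\ge c_0|m|_\infty^{-1/\tau}$ for all nonzero $m\in\mathbb Z^r$.

Put $\tau_0=(d-r)/r$. *Lebesgue-almost every $H$ satisfies $(\mathrm D_\tau)$ for all $\tau>\tau_0$ and $(\mathrm D'_\tau)$ for all $0<\tau<\tau_0$.* Indeed, within a bounded set, the matrices $H$ violating the first inequality at $k$ have measure $O(|k|^{-r(1+\tau)})$. The matrices $\alpha$ violating the second at $m$ have measure $O(|m|^{-(d-r)/\tau})$. Both series converge in the stated ranges, so the Borel–Cantelli lemma applies.

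Call $H$ *badly approximable* if both properties hold at $\tau_0$. A classical example with $r=1$ is $H=(1,2^{1/d},\dots,2^{(d-1)/d})^\top$ [21].

### 4.2 Stability of the policy value

**Theorem 4.1.** *Fix a joint action $a$ and define $f_\nu$ by (1).*

*(i) Let $M\ge1$ be an integer and let $1\le\rho\le Y$. Suppose that $|H^\top k|\ge1/Y$ for all integer vectors with $0<|k|_\infty\le M$. If $\|\nu\|\le1$ and $|f_\nu|\le e^{-L}$ on $[-\rho,\rho]^r$, where $L\ge MY^2/\rho$, then*

$$|\nu(\Theta)|\le Ce^{-cM}.$$

*(ii) Suppose that $r<d$, that $(\mathrm D'_\tau)$ holds, and that $a$ is opposed. For every large $N$ there is a signed measure with $\|\nu\|=1$, $\nu(\Theta)\ge e^{-CN}$, and*

$$|f_\nu(z)|\le\exp\Big\{-\frac{c\,N^{1+2\tau}}{\min\{1+|z|,N^\tau\}}\Big\}\qquad\text{for all }z\in\mathbb R^r .$$

*The constants depend only on $H$, $B$ and, in (ii), $\tau$.*

*Proof.* See Appendices A.1 and A.2. □

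*Remark 1.* For badly approximable $H$, taking $Y\asymp M^{\tau_0}$ shows that the two parts match up to the constants in the exponents, for every range $\rho$.

*Remark 2.* Some condition on the slopes is necessary. Let $d=2$, $H=(1,-1)^\top$ and $a=(0,0)$, and take distinct $w,w'\in[e^{-B},e^B]$. Partial fractions give a measure $\nu$ with at most four atoms such that

$$\int\frac{d\nu(\theta)}{(1+e^{\theta_1}x_1)(1+e^{\theta_2}x_2)}=\frac{1-x_1x_2}{\prod_{i=1}^2(1+wx_i)(1+w'x_i)}.$$

Then $f_\nu\equiv0$ although $\nu(\Theta)=1$.

## 5 Estimation

For a bounded function $g$ on $\mathbb R^r$, define its imbalance for action $a$ by

$$I_a(g)=\sup_{\theta\in\Theta}\Big|\int g(z)\,b_a(\theta+Hz)\,dQ(z)-1\Big|.$$

Given $K\ge1$, choose $g_a$ to minimise $I_a$, to within $1/n$, subject to $|g_a|\le K$. This convex problem involves neither the rewards nor the law of the confounder. Our estimator is

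$$\hat\eta=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^TR_t^{(i)}\prod_{j=1}^t\pi_j\big(A_j^{(i)}\mid S_j^{(i)}\big)\,g_{A_j^{(i)}}\big(Z_j^{(i)}\big),\tag{2}$$

clipped to $[0,1]$. If $H$ is unknown, we estimate it on half of the sample and evaluate (2) on the other half.

**Theorem 5.1.** *Let Assumptions 1 and 2 hold with $1\le r<d$, and let $\pi$ use an opposed joint action. Put*

$$\gamma=\min\Big\{\frac rd,\ \Big(1+\frac1p\Big)\frac r{2d-r}\Big\}.$$

*As $n\to\infty$ with everything else fixed:*

*(i) For almost every $H$, $\ \mathcal R_n=\exp\{-(\log n)^{\gamma+o(1)}\}$. An estimator that does not know $H$ attains this rate.*

*(ii) For badly approximable $H$, $\ \log(1/\mathcal R_n)\asymp(\log n)^\gamma$.*

*(iii) For almost every $H$, $\ \mathcal R_n\ge\exp\{-(\log n)^{r/d+o(1)}\}$ uniformly over all laws $Q$, including those that violate Assumption 2.*

*The upper bounds hold for every $\pi$. If instead $r\ge d$ and $H$ has rank $d$, then Assumptions 1 and 2 give $\mathcal R_n\le Cn^{-c}$ for every $\pi$.*

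*Proof.* See Appendices A.3 and A.4. □

*Remark 3.* The lower bounds use confounders drawn independently at each step, while the upper bounds allow arbitrary persistence. At a fixed horizon, persistence therefore leaves the exponent unchanged.

*Remark 4.* The error in (i) decreases faster than every power of $1/\log n$ and more slowly than every power of $1/n$. No smoothness of the rewards or transitions is assumed.

## 6 Examples

The table evaluates $\gamma$ for two and six actions, the numbers used in the experiments of [1]. Its entries follow from Theorem 5.1; we report no simulations.

| Actions $d$ | Auxiliary variables $r$ | Bounded $Z$ | Gaussian $Z$ | Laplace $Z$ (best possible) |
|---|---|---|---|---|
| 2 | 1 | 1/3 | 1/2 | 1/2 |
| 6 | 1 | 1/11 | 3/22 | 1/6 |
| 6 | 2 | 1/5 | 3/10 | 1/3 |
| 6 | 3 | 1/3 | 1/2 | 1/2 |
| 6 | 5 | 5/7 | 5/6 | 5/6 |

Gaussian auxiliary variables attain the best exponent exactly when $r\ge d/2$. These slow rates do not contradict the experiments of [1], which use one confounder and a parametric outcome model.

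## 7 Conclusion

Under a logistic behaviour policy with generic slopes and bounded confounding, one continuous auxiliary variable allows consistent evaluation of every policy. For policies that use an opposed action, fewer auxiliary variables than actions make the worst-case sample complexity quasi-polynomial, and Theorem 5.1 gives its exact exponent.

We have not determined how the constants grow with $d$ or $T$. Other links, unbounded confounding, and the exact rate for policies that use no opposed action also remain outside our results.

## References

[1] Anonymous. Off-policy Evaluation for Multiple Actions in the Presence of Unobserved Confounders. Manuscript.

[2] A. Bennett and N. Kallus. Proximal reinforcement learning. *Operations Research*, 2024.

[3] X. Chen and M. Reiss. On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, 2011.

[4] D. Coman and E. Poletsky. Polynomial estimates, exponential curves and Diophantine approximation. arXiv:1009.4408, 2010.

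[5] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.

[6] Y. Cui, H. Pu, X. Shi, W. Miao and E. Tchetgen Tchetgen. Semiparametric proximal causal inference. *JASA*, 2024.

[7] A. D'Amour. On multi-cause causal inference with unobserved confounding. *AISTATS*, 2019.

[8] D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.

[9] D. Eckles, N. Ignatiadis, S. Wager and H. Wu. Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

[10] J. Fox, K. Kim, S. Ryan and P. Bajari. The random coefficients logit model is identified. *J. Econometrics*, 2012.

[11] P. Hall and J. Horowitz. Nonparametric methods for inference in the presence of instrumental variables. *Annals of Statistics*, 2005.

[12] A. Holovchak, S. Saengkyongam, N. Meinshausen and X. Shen. Distributional instrumental variable method. arXiv:2502.07641.

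[13] A. Ingham. Some trigonometrical inequalities with applications to the theory of series. *Math. Z.*, 1936.

[14] M. Klimek. *Pluripotential Theory*. Oxford, 1991.

[15] S. Lee and B. Salanié. Identifying effects of multivalued treatments. *Econometrica*, 2018.

[16] W. Miao, W. Hu, E. Ogburn and X. Zhou. Identifying effects of multiple treatments in the presence of unmeasured confounding. *JASA*, 2023.

[17] W. Newey and J. Powell. Instrumental variable estimation of nonparametric models. *Econometrica*, 2003.

[18] T. Ohsawa and K. Takegoshi. On the extension of $L^2$ holomorphic functions. *Math. Z.*, 1987.

[19] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge, 1995.

[20] A. Saha, S. Bates and D. Shah. Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006, 2026.

[21] W. Schmidt. *Diophantine Approximation*. Springer, 1980.

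[22] G. Tennenholtz, U. Shalit and S. Mannor. Off-policy evaluation in partially observable environments. *AAAI*, 2020.

[23] A. Torgovitsky. Identification of nonseparable models using instruments with small support. *Econometrica*, 2015.

[24] Y. Wang and D. Blei. The blessings of multiple causes. *JASA*, 2019.

[25] Y. Xu, J. Zhu, C. Shi, S. Luo and R. Song. An instrumental variable approach to confounded off-policy evaluation. *ICML*, 2023.

## A Appendix

We use two classical results, and abbreviate plurisubharmonic to psh.

**Two-constants theorem** ([19], applied to one variable at a time). Let $O$ be a domain in the Riemann sphere, let $E_1,\dots,E_m\subset O$ be nondegenerate segments, and let $E\subset O$ be compact. There is $c>0$ with the following property. If $F$ is holomorphic on $O^m$, $|F|\le1$, and $|F|\le\varepsilon$ on $\prod_jE_j$, then $|F|\le\varepsilon^c$ on $E^m$.

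**Ohsawa–Takegoshi theorem for a point** [18]. If $u$ is psh on the unit polydisc in $\mathbb C^d$ and $u(0)>-\infty$, there is a holomorphic $\Phi$ with $\Phi(0)=1$ and $\int|\Phi|^2e^{-u}\le C_de^{-u(0)}$.

In A.1 and A.2 we take $a=0$. This only requires changing the signs of $\theta_i$ and $H_i$ when $a_i=1$, which preserves all hypotheses. Let $D$ be the Riemann sphere minus $[-e^B,-e^{-B}]$, and put

$$F_\nu(x)=\int\prod_{i=1}^d\frac1{1+e^{\theta_i}x_i}\,d\nu(\theta).$$

This function is holomorphic on $D^d$, and it is bounded on each compact subset uniformly over $\|\nu\|\le1$. With exponentials taken coordinatewise,

$$f_\nu(z)=F_\nu(e^{Hz}),\qquad \nu(\Theta)=F_\nu(0).$$

### A.1 Proof of Theorem 4.1(i)

The hypothesis implies that no row of $H$ vanishes. Pick $z_0$ such that $Hz_0$ has no zero entry. Choose an invertible matrix $V$ whose columns are close to $z_0$, and rescale it to map $[-1,1]^r$ into itself. Then $HV=\operatorname{diag}(\epsilon)W$, where $\epsilon\in\{\pm1\}^d$ and $W$ has positive entries.

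In the coordinates $\tilde x_i=x_i^{\epsilon_i}$, geometric series give

$$F_\nu=\sum_{k\in\mathbb N_0^d}c_k\tilde x^k,\qquad|c_k|\le e^{B|k|_1},$$

valid when all $|\tilde x_i|<e^{-B}$. Put $\phi(s)=F_\nu(e^{HVs})$, so that $\tilde x=e^{Ws}$. Fix $X>0$ with $\exp(-X\sum_jW_{ij})\le e^{-B}/2$ for all $i$. Then $\phi$ is holomorphic and bounded by $2^d$ on $\{\operatorname{Re}s_j<-X\text{ for all }j\}$.

It is also holomorphic and bounded by $1$ on a product of thin strips around the real axis, because there all $x_i$ have positive real part.

**Step 1. Smallness on long vertical segments.** If $s\in[-X-\rho,-X]^r$, the cube $\prod_j[s_j+X,s_j+X+1]$ lies in $[-\rho,\rho]^r$. The two-constants theorem in the strip, which is invariant under real translations, gives $|\phi(s)|\le e^{-cL}$.

Now use the coordinates

$$m_j=\frac{s_j+X+\rho}{s_j+X-\rho},$$

which map the product of half-planes onto the unit polydisc. We have shown that $|\phi|\le e^{-cL}$ for $m\in[0,1/2]^r$ after replacing each $m_j$ by $-m_j$. By the two-constants theorem, $|\phi|\le Ce^{-cL}$ for $|m|_\infty\le1/2$. Hadamard's three-circles theorem on complex lines through $m=0$ then gives

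$$|\phi|\le C\exp\{-cL(1-|m|_\infty^2)\}.$$

At $s_j=-X-1+iy_j$ we have $1-|m_j|^2=4\rho/((\rho+1)^2+y_j^2)$. Since $1\le\rho\le Y$ and $L\ge MY^2/\rho$, for any fixed $C_0$,

$$|\phi(-(X+1)\mathbf 1+iy)|\le Ce^{-cM}\qquad(y\in\mathbb R^r,\ |y|\le C_0Y).\tag{3}$$

**Step 2. Separation of frequencies.** We use an inequality of Ingham type [13]. The function in (3) equals $\sum_k\beta_ke^{iy\cdot W^\top k}$, where

$$\beta_k=c_k\varrho^k,\qquad\varrho_i=e^{-(X+1)\sum_jW_{ij}},\qquad|\beta_k|\le2^{-|k|_1}.$$

Let $P(y)$ be the partial sum over $|k|_\infty\le M$, and let $S=\sum_{|k|_\infty\le M}|\beta_k|^2$. The omitted terms total at most $C2^{-M}$, so $P$ also satisfies (3). By hypothesis, its frequencies are separated by at least $\delta=c/Y$, with $c$ depending only on $V$.

Take a Schwartz probability density $w$ whose Fourier transform is supported in the open unit ball, and put $w_\delta(y)=\delta^rw(\delta y)$. The Fourier transforms of $w_\delta$ and $|y|^2w_\delta$ vanish at all nonzero differences of frequencies. Hence

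$$\int|P|^2w_\delta=S,\qquad\int|P|^2|y|^2w_\delta=C_w\delta^{-2}S.$$

Splitting the first integral at $|y|=C_0Y$ yields

$$S\le\sup_{|y|\le C_0Y}|P|^2+C_w(\delta C_0Y)^{-2}S.$$

For a large fixed $C_0$, this gives $S\le Ce^{-cM}$.

**Step 3. Continuation to the target.** By Cauchy–Schwarz and the tail bound, $|F_\nu|\le Ce^{-cM}$ on the fixed polydisc $|\tilde x_i|\le\varrho_i/2$. Apply the two-constants theorem on a relatively compact subdomain of $D$. It gives a bound of the same form on any fixed compact subset of $D^d$, and in particular at $x=0$. □

### A.2 Proof of Theorem 4.1(ii)

Put

$$Y=(c_0N)^\tau,\qquad L=NY^2,\qquad E(z)=\frac L{\min\{1+|z|,Y\}}.$$

Then $NY\le E(z)\le L$. For large $N$, any factor $e^{CN}$ can therefore be absorbed into $e^{-cE(z)}$.

For $v\in\mathbb C^d$, write $y=(v_1,\dots,v_r)$ and $\zeta=(v_{r+1},\dots,v_d)-\alpha y$. The real points with $\zeta=0$ are exactly the points $Hz$. We build a psh function that is very negative near the points $e^{Hz}$ but only moderately negative at $x=0$. We then convert it into a measure.

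**Step 1. A weight in one variable.** Let

$$\Omega=\{y\in\mathbb C:e^y\in D\}=\mathbb C\setminus\bigcup_{j\in\mathbb Z}\big([-B,B]+(2j+1)\pi i\big).$$

We construct $h:\mathbb C\to[-\infty,0]$ and a convex $\varphi\ge0$ on $\mathbb R$, with $\varphi(0)=0$ and $|\varphi'|\le CN$, such that:

- (a) $h(y)=0$ for $|y|\ge2Y$;
- (b) $h(y)+\varphi(\operatorname{Re}y)$ is subharmonic on $\Omega$;
- (c) $h(y)\le-cL/(1+|y|)$ for $|\operatorname{Im}y|\le1$ and $|\operatorname{Re}y|\le Y/3$.

Let $G_\rho\ge0$ be the Green function, with pole $0$, of the component of $\Omega\cap\{|y|<\rho\}$ containing $0$. Extend it by zero. All boundary points are regular, so $G_\rho$ is continuous and subharmonic on $\mathbb C\setminus\{0\}$. Define

$$h=-\frac LY\int_Y^{2Y}G_\rho\,d\rho .$$

Property (a) is immediate.

For (b), we first show that, uniformly in $\rho$,

$$G_\rho(y)\le C/|y|.\tag{4}$$

Let $G_D$ be the Green function of $D$, extended by zero. The function

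$$\sum_{|j|\le J}G_\rho(y+2\pi ij)-G_D(e^y,1)$$

is subharmonic on $\Omega$, because every pole of the sum is cancelled. Its upper limit is at most zero on the slits and at infinity. By the maximum principle,

$$\sum_{j\in\mathbb Z}G_\rho(y+2\pi ij)\le G_D(e^y,1)\le C+\log^+\frac1{|e^y-1|}.$$

Thus the integral of $G_\rho$ along any vertical line is at most $C$. Its integral over the disc of radius $|y|/2$ about $y$ is then at most $C|y|$. The sub-mean inequality gives (4).

For $\rho\in[Y,2Y]$, (4) and the maximum principle imply

$$G_\rho(y)\le\frac{C_2}Y\log\frac\rho{|y|}\qquad(\rho/2\le|y|\le\rho).$$

It follows that $-G_\rho+(C_2/Y)\log^+(|y|/\rho)$ is subharmonic on $\Omega$. This is clear off the circle $|y|=\rho$. Near the circle, the function differs by a harmonic function from $-G_\rho+(C_2/Y)\log^+(\rho/|y|)$. The latter is nonnegative there and vanishes on the circle, so it satisfies the sub-mean inequality at points of the circle.

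The average $Y^{-1}\int_Y^{2Y}\log^+(|y|/\rho)\,d\rho$ has Laplacian $\mathbf 1\{Y<|y|<2Y\}/(Y|y|)$. So (b) holds with $\varphi(0)=\varphi'(0)=0$ and

$$\varphi''=C_2LY^{-3}\,\mathbf 1_{[-2Y,2Y]}.$$

This choice gives $|\varphi'|\le2C_2N$.

For (c), note that $G_\rho\ge G_Y$. Comparison with the Green function of a fixed larger rectangle gives $G_Y\ge c$ on $\{|\operatorname{Re}y|\le B+1,\ |\operatorname{Im}y|\le1\}$. If $B+1\le\operatorname{Re}y\le Y/3$ and $|\operatorname{Im}y|\le1$, then $G_Y$ is positive and harmonic on the disc with centre $y$ and radius $\operatorname{Re}y-B$. Harnack's inequality gives

$$c\le G_Y(B+1+i\operatorname{Im}y)\le2(\operatorname{Re}y)\,G_Y(y).$$

Negative real parts are symmetric. This proves (c).

**Step 2. A periodic weight in $d$ variables.** Define

$$\ell(\zeta)=\begin{cases}\log(N^2|\zeta|^2)+1-N^2|\zeta|^2,&|\zeta|\le1/N,\\0,&|\zeta|>1/N.\end{cases}$$

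Then $\ell\le0$. The function $\ell+N^2|\zeta|^2$ is psh, being a convex increasing function of $\log|\zeta|$. Put

$$\chi(v)=\max\{\ell(\zeta),h(y_1),\dots,h(y_r)\}\le0.$$

It vanishes outside the compact tube $\mathcal T=\{|y|_\infty\le2Y,\ |\zeta|\le1/N\}$.

Let $\psi(x)=2N^2x^2$ on $[0,2/N]$, continued by its tangent line, and set

$$\Psi(v)=\psi(|\operatorname{Re}\zeta|)+\sum_{j=1}^r\varphi(\operatorname{Re}y_j).$$

This is a convex function of $\operatorname{Re}v$, hence psh. It satisfies $0\le\Psi\le C_1N|\operatorname{Re}v|_1$.

The sum $\Psi+\chi$ is psh on $\{y\in\Omega^r\}$. Where $|\operatorname{Re}\zeta|>1/N$, it equals $\Psi$. Where $|\operatorname{Re}\zeta|<2/N$, we have

$$\psi(|\operatorname{Re}\zeta|)=N^2|\zeta|^2+N^2\operatorname{Re}\sum_i\zeta_i^2,$$

so $\Psi+\ell$ is psh, and each $\Psi+h(y_j)$ is psh by (b).

The translates of $\mathcal T$ by $2\pi i\mathbb Z^d$ are disjoint. An overlap would give a nonzero $m=(m',m'')\in\mathbb Z^r\times\mathbb Z^{d-r}$ with $|m'|_\infty\le Y$ and $|m''-\alpha m'|\le1/(\pi N)$. This is impossible if $m'=0$. Otherwise it contradicts $(\mathrm D'_\tau)$, since $c_0Y^{-1/\tau}=1/N$. Therefore

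$$u_0(v)=\Psi(v)+\sum_{m\in\mathbb Z^d}\chi(v+2\pi im)$$

is periodic and psh on $\{y\in\Omega^r\}$.

**Step 3. Control at the target.** Since $a=0$ is opposed, there is a positive vector $\kappa$ with $\kappa^\top H=0$. Scale it so that all $\kappa_i\ge C_1+1$. Then $|\kappa\cdot\operatorname{Re}v|\le|\kappa|\,|\operatorname{Re}\zeta|$. Define

$$u_1=\begin{cases}u_0,&|\operatorname{Re}\zeta|<2/N,\\ \max\{\Psi,\,-N\kappa\cdot\operatorname{Re}v-2|\kappa|\},&|\operatorname{Re}\zeta|>1/N.\end{cases}$$

Both expressions equal $\Psi$ on the overlap, so $u_1$ is psh. Moreover $u_1\le N\sum_i\kappa_i|\operatorname{Re}v_i|$.

The function $\Gamma(x)=G_D(x,0)+G_D(x,\infty)$ is harmonic on $D\setminus\{0,\infty\}$ and differs from $\big|\log|x|\big|$ by a bounded function. By periodicity,

$$u(x)=u_1(\log x)-N\sum_i\kappa_i\Gamma(x_i)$$

is well defined and psh on $(D\setminus\{0,\infty\})^d$, and $u\le CN$. A psh function that is bounded above extends across an analytic hypersurface [14], so $u$ extends to $D^d$.

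Along $v=-s\mathbf 1$ with $s\to\infty$, the second expression for $u_1$ applies and gives $u\ge-CN$. Using upper semicontinuity, we obtain

$$u\le CN,\qquad u(0)\ge-CN.\tag{5}$$

The first expression for $u_1$ gives

$$u(e^v)\le CN-N|\operatorname{Re}v|_1+\chi(v)\qquad(|\operatorname{Re}\zeta|<2/N).\tag{6}$$

**Step 4. A holomorphic function.** Let $\xi$ be the conformal map from $D$ onto the unit disc defined by

$$\frac{2\xi}{1+\xi^2}=-\frac{x\sinh B}{1+x\cosh B}.$$

It sends $0$ to $0$ and $[0,\infty]$ onto $[-\tanh(B/2),0]$. Using it in each coordinate, regard $u$ as a function on the polydisc. Apply the Ohsawa–Takegoshi theorem to the weight $d\cdot u$. By (5), we obtain a holomorphic $\Phi$ with

$$\Phi(0)=1,\qquad\int|\Phi|^2e^{-d\cdot u}\le e^{CN},\qquad\int|\Phi|^2\le e^{CN}.\tag{7}$$

Fix $z\in\mathbb R^r$, and put $v^0=Hz$ and $y^0=H^{(1)}z$. If $|y^0|_\infty\le Y/4$, let $\Lambda=cL/(2+|y^0|_\infty)$, with $c$ from (c). Otherwise let $\Lambda=0$. Consider

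$$\mathcal P=\{v:\ |y-y^0|_\infty\le c_1,\ |\zeta|\le e^{-\Lambda/2}/N\},$$

where the constant $c_1$ is small enough that $|v-v^0|_\infty\le1$ on $\mathcal P$ for large $N$. Three facts hold.

- On $\mathcal P$ we have $\chi\le1-\Lambda$, so (6) gives $u\le CN-N|v^0|_1-\Lambda$.
- The volume of $\mathcal P$ is at least $cN^{-2d}e^{-(d-r)\Lambda}$.
- The map $v\mapsto\xi(e^v)$ is injective on $\mathcal P$, with real Jacobian at least $ce^{-2|v^0|_1}$. This uses conformality of $\xi$ on the closed sector $|\arg x|\le1$, including $0$ and $\infty$.

The sub-mean inequality on $\mathcal P$ and (7) now give

$$|\Phi(\xi(e^{Hz}))|^2\le\exp\{CN-r\Lambda-(dN-2)|v^0|_1\}.$$

If $|y^0|_\infty\le Y/4$, then $\Lambda\ge cE(z)$. Otherwise $N|v^0|_1\ge NY/4\ge cE(z)$. In both cases,

$$|\Phi(\xi(e^{Hz}))|\le e^{-cE(z)}.\tag{8}$$

**Step 5. A signed measure.** Write $\Phi=\sum_m\Phi_m\xi^m$. By (7), $|\Phi_m|\le e^{CN}\prod_i(m_i+1)^{1/2}$. Put $P_m=\operatorname{Re}\Phi_m$ and

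$$P(\xi)=\sum_{|m|_\infty\le L}P_m\xi^m.$$

On $[-\tanh(B/2),0]^d$, this differs from $\operatorname{Re}\Phi$ by at most $e^{CN-cL}$. So $P$ satisfies (8) with a smaller $c$. Also $P(0)=1$, and its coefficients have absolute sum at most $e^{CN}$, because $L$ is polynomial in $N$.

Write $e^{\theta_i}=\cosh B+\omega_i\sinh B$ with $\omega_i\in[-1,1]$. The Chebyshev polynomials $\mathsf U_j$ of the second kind are orthonormal for $d\mu=\frac2\pi\sqrt{1-\omega^2}\,d\omega$. For $x_i\ge0$, their generating function gives

$$\frac1{1+e^{\theta_i}x_i}=\frac{1+\xi_i^2}{1+x_i\cosh B}\sum_{j\ge0}\mathsf U_j(\omega_i)\,\xi_i^j .$$

Define $d\nu_0=\sum_{|m|_\infty\le L}P_m\prod_i\mathsf U_{m_i}(\omega_i)\,d\mu(\omega_i)$. By orthonormality,

$$F_{\nu_0}(x)=P(\xi)\prod_i\frac{1+\xi_i^2}{1+x_i\cosh B}.\tag{9}$$

Thus $\nu_0(\Theta)=1$, $1\le\|\nu_0\|\le e^{CN}$, and $|f_{\nu_0}(z)|\le e^{-cE(z)}$. The measure $\nu=\nu_0/\|\nu_0\|$ has all the required properties. □

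### A.3 Proof of Theorem 5.1 with known slopes

Put

$$\gamma(\tau)=\min\Big\{\frac1{1+\tau},\ \frac{1+1/p}{1+2\tau}\Big\}.$$

This function is continuous, with $\gamma(\tau_0)=\gamma$ and $\gamma(0)=1$.

**Step 1. Existence of weights.** Let $\beta(K)=\max_a\inf_{|g|\le K}I_a(g)$. The Hahn–Banach formula for the distance to a convex set in $C(\Theta)$ gives

$$\inf_{|g|\le K}I_a(g)=\sup_{\|\nu\|\le1}\Big\{\nu(\Theta)-K\int|f_\nu|\,dQ\Big\}.$$

Only measures with $\int|f_\nu|\,dQ\le1/K$ can contribute a positive value.

For large $K$, Assumption 2 gives $q\ge K^{-1/2}$ on $[-\rho_0,\rho_0]^r$ for some $\rho_0\ge1$ with $\rho_0\asymp(\log K)^{1/p}$. The Lebesgue integral of $|f_\nu|$ over this cube is then at most $K^{-1/2}$. The functions $f_\nu$ are uniformly bounded and Lipschitz, so $|f_\nu|\le CK^{-1/(2r+2)}$ on the cube.

Under $(\mathrm D_\tau)$, apply Theorem 4.1(i) with

$$L\asymp\log K,\qquad M=\lfloor cL^{\gamma(\tau)}\rfloor,\qquad Y=CM^\tau,\qquad\rho=\min\{\rho_0,Y\}.$$

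For small $c$, we have $MY^2/\rho=\max\{MY,MY^2/\rho_0\}\le L$. Therefore

$$\beta(K)\le C\exp\{-c(\log K)^{\gamma(\tau)}\}.\tag{10}$$

**Step 2. The upper bounds.** Let $m_a(\theta)=\int g_a(z)b_a(\theta+Hz)\,dQ(z)$. By Assumption 1, $Z_j$ enters the trajectory law only through $Q$ and the probability of $A_j$. Integrating out $Z_1,\dots,Z_t$ gives

$$\mathbb E\Big[R_t\prod_{j\le t}\pi_j(A_j\mid S_j)g_{A_j}(Z_j)\Big]=\mathbb E^\pi\Big[R_t\prod_{j\le t}m_{A_j}\big(\theta_j(S_j,U_j)\big)\Big].$$

If all $I_a(g_a)\le\varepsilon$, each factor $m_{A_j}$ is within $\varepsilon$ of $1$. Each trajectory contributes a term bounded by $K^T$ to the average (2). Hence

$$\mathbb E|\hat\eta-\eta^\pi|\le(1+\varepsilon)^T-1+K^Tn^{-1/2}.\tag{11}$$

With $K=n^{1/(4T)}$, (10) and (11) yield

$$\mathcal R_n\le C\exp\{-c(\log n)^{\gamma(\tau)}\}.$$

Letting $\tau\downarrow\tau_0$ gives the upper bound in (i), and $\tau=\tau_0$ gives that in (ii). A matrix of rank $d$ satisfies $(\mathrm D_0)$, which gives the polynomial rate.

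**Step 3. The lower bounds.** Suppose $(\mathrm D'_\tau)$ holds, $a$ is opposed and $\pi_{t_0}(a\mid s)>0$. Take $\nu$ from Theorem 4.1(ii).

We define two processes. In both, $S_t\equiv s$, the $U_t$ are independent with law $|\nu|$, and $\theta_t(s,u)=u$. Rewards are zero except at step $t_0$, where they are Bernoulli with mean

$$\frac12\pm\frac12\,\mathbf 1\{A_{t_0}=a\}\,\frac{d\nu}{d|\nu|}(U_{t_0}).$$

The two values differ by

$$\Delta=\pi_{t_0}(a\mid s)\,\nu(\Theta)/T\ge ce^{-CN}.$$

The laws of one observed trajectory are at total variation distance $\int|f_\nu|\,dQ$.

Choose $\rho=C(\log n)^{1/p}$ so that $Q(1+|Z|>\rho)\le1/(4n)$. When $1+|z|\le\rho$,

$$|f_\nu(z)|\le\exp\big\{-c\max\{N^{1+2\tau}/\rho,\ N^{1+\tau}\}\big\}.$$

This is at most $1/(4n)$ for $N=C(\log n)^{\gamma(\tau)}$ with $C$ large. Since $|f_\nu|\le1$ everywhere, the laws of the two samples are within total variation distance $1/2$. Le Cam's two-point inequality gives

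$$\mathcal R_n\ge\Delta/4\ge c\exp\{-C(\log n)^{\gamma(\tau)}\}.$$

Let $\tau\uparrow\tau_0$ for (i), and take $\tau=\tau_0$ for (ii).

For (iii), use the bound $|f_\nu|\le\exp(-cN^{1+\tau})$, which holds on all of $\mathbb R^r$, and take $N=C(\log n)^{1/(1+\tau)}$. No constant then depends on $Q$, and $1/(1+\tau_0)=r/d$. □

### A.4 Unknown slopes

For a probability measure $\mu$ on $[-B,B]$, write $m_{\lambda,\mu}(s)=\int\sigma(\theta+\lambda s)\,d\mu(\theta)$.

**Lemma A.1.** *Fix $\lambda\ne0$. If $|m_{\lambda,\mu}-m_{\lambda',\mu'}|\le\varepsilon$ on $[-1,1]$ and $\varepsilon$ is small, then $|\lambda-\lambda'|\le C\varepsilon^c$, uniformly in $\mu$ and $\mu'$.*

*Proof.* The logit of $m_{\lambda,\mu}(s)$ is within $B$ of $\lambda s$ for every real $s$. Taking $s=1$ shows that $\lambda'$ is bounded. By analyticity, it also follows that $\varepsilon=0$ forces $\lambda'=\lambda$. Weak compactness then gives $|\lambda'/\lambda-1|\le1/2$ for small $\varepsilon$, uniformly in $\mu,\mu'$.

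By symmetry, assume $\lambda>0$. Write $m_{\lambda,\mu}(s)=J_\mu(e^{\lambda s})$, where

$$J_\mu(x)=\int\frac{e^\theta x}{1+e^\theta x}\,d\mu(\theta).$$

On the disc $|x|\le e^{-B}/4$ we have $\operatorname{Re}J_\mu'\ge c$, and hence $|J_\mu(x)-J_\mu(x')|\ge c|x-x'|$.

Fix $X$ with $e^{-\lambda X/2}\le e^{-B}/4$. Both functions $m$ are holomorphic and bounded by $1$ on $\{|\operatorname{Im}s|<1/\lambda\}\cup\{\operatorname{Re}s<-X\}$. By the two-constants theorem, they differ by at most $C\varepsilon^c$ at $s_0=-X-1$ and at $s_0+2\pi i/\lambda$. The function $m_{\lambda,\mu}$ takes the same value at these two points. The lower Lipschitz bound for $J_{\mu'}$ therefore gives $|1-e^{2\pi i\lambda'/\lambda}|\le C\varepsilon^c$, which proves the claim. □

Almost every $H$ has no zero entry. On half of the sample, estimate each Lipschitz function $z\mapsto\mathbb P(A_{1,i}=1\mid Z_1=z)$ on $[-1,1]^r$ by averages over bins of width of order $n^{-1/(2r+2)}$. Chernoff and Hoeffding bounds give uniform error at most $n^{-c}$, with probability at least $1-1/n$, for large $n$.

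On the $j$th coordinate axis, this function has the form $m_{H_{ij},\mu}$. Fit $(\hat H_{ij},\hat\mu)$ by minimising the uniform distance on that axis to within $1/n$. Lemma A.1 gives $\|\hat H-H\|\le Cn^{-c}$ on the same event.

Now choose the weights with $\hat H$ in place of $H$, and with $K=\exp(\log n/\log\log n)$. All near-minimisers can be selected measurably from countable dense families. Since $b_a$ is Lipschitz and $\mathbb E|Z|<\infty$, on that event the true imbalances are at most

$$\beta(K)+1/n+CKn^{-c}.$$

Apply (11) conditionally to the second half of the sample. Because the estimator is clipped, the exceptional event contributes at most $1/n$. We have $K=n^{o(1)}$ and $\log K=(\log n)^{1-o(1)}$, so (10) bounds the error by $\exp\{-(\log n)^{\gamma-o(1)}\}$. This completes the proof of Theorem 5.1. □

### A.5 Continuous actions

**Proposition A.2.** *Replace Assumption 1(2) by*

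$$A_t=\theta_t(S_t,U_t)+HZ_t+\varepsilon_t,$$

*where $H$ is known and $\varepsilon_t$ is fresh noise with independent standard logistic coordinates. Let $\pi$ have uniformly bounded densities supported in a fixed bounded set. In place of using an opposed action, let it give positive probability to $[-B/2,B/2]^d$ at some step and state. Then the bounds on $\mathcal R_n$ in Theorem 5.1 hold unchanged.*

*Proof.* The action density is $\tilde b(\theta-a+Hz)$, where

$$\tilde b(v)=\prod_i\frac{e^{v_i}}{(1+e^{v_i})^2}=(-1)^d\partial_1\cdots\partial_d\,b_0(v).$$

*Upper bounds.* Enlarge $\Theta$ to a cube containing every $\theta-a$ with $a$ in the support of $\pi$. One weight $g$ then serves all actions. Define $\tilde F_\nu(e^v)=\int\tilde b(\theta+v)\,d\nu(\theta)$. This function is holomorphic on $D^d$ and has the bounds used in A.1, with $B+1$ in place of $B$ in the coefficient bound.

That proof gives $|\tilde F_\nu|\le Ce^{-cM}$ on the compact set $[0,\infty]^d$. We also have $|\tilde F_\nu(e^v)|\le Ce^{-|v|_1}$ and $\nu(\Theta)=\int_{\mathbb R^d}\tilde F_\nu(e^v)\,dv$. Integrating the geometric mean of the two bounds gives the conclusion of Theorem 4.1(i). Steps 1 and 2 of A.3 now apply, with $CK$ in place of $K$ in (11).

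*Lower bounds.* Under $(\mathrm D'_\tau)$, the column space of $H$ contains no coordinate vector. Some vector orthogonal to it therefore has no zero entry. Since $\tilde b$ is even in each coordinate, we may change signs so that $a=0$ is opposed.

Run A.2 with $B/2$ in place of $B$, and use $P^{d+1}$ in place of $P$ to define $\nu_0$. This measure has mass $1$ and a Lebesgue density $\varrho$ supported in $[-B/2,B/2]^d$. Since $|\mathsf U_j|\le j+1$, we have $\|\varrho\|_\infty\le e^{CN}$.

Apply $\partial_1\cdots\partial_d$ to (9) in the variables $v=\log x$. Every term retains a factor $P$, and its other factors are bounded by $e^{CN}$. Hence

$$\Big|\int\tilde b(\theta+Hz)\,d\nu_0(\theta)\Big|\le e^{-cE(z)}.$$

In Step 3 of A.3, let $U_t$ be uniform on the original cube $\Theta$, and use the reward means

$$\frac12\pm\frac12\,\mathbf 1\{|A_{t_0}|_\infty\le B/2\}\,\frac{\varrho(U_{t_0}-A_{t_0})}{\|\varrho\|_\infty}.$$

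The two values differ by at least $ce^{-CN}$. Given $Z_{t_0}=z$, the observed laws are within total variation distance $Ce^{-cE(z)}$. The rest of that step is unchanged. □
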